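# When Do Posterior Means Certify Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal satisfies single-bound privacy if its information about a sensitive variable is a garbling of a benchmark experiment. A weaker requirement is that the posterior mean of every bounded statistic be less dispersed than under the benchmark. For a sensitive variable in any standard Borel space, this paper characterizes the benchmarks for which the two constraints coincide. This gives the exact scope of Blackwell's theorem that two-action problems suffice to compare experiments. We list the possible configurations of posteriors, and show that signals with three realizations witness every failure. When the sensitive variable has $k$ values, the weaker constraint protects against metric reconstruction up to a worst-case factor of exact order $\log k/\log\log k$. If, moreover, both experiments are finite and the benchmark is $\varepsilon$-inferentially private, then $n$ conditionally independent releases are a garbling of $\lceil(1+\varepsilon^2/8)n\rceil$ benchmark draws for all large $n$.

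## 1 Introduction

Firms and agencies release scores that are correlated with sensitive traits. A regulator who tolerates some leakage must say how much, and must be able to check compliance. Xu and Zhao (2025) provide a general language for such rules, extending the perfect privacy of Strack and Yang (2024). They reduce the description of feasible signals to the Blackwell frontier of a *privacy-permissible set*. They leave open how to find this frontier in general.

Two of their constraints have opposite virtues. *Single-bound privacy* requires the information about the sensitive variable to be a garbling of a benchmark. It limits every possible use of the signal, and its frontier is one point, but it is a multidimensional condition. *Posterior-mean privacy* bounds the dispersion of the posterior mean of a statistic, and only compares distributions on the real line.

This paper asks when the second constraint, imposed on all statistics, delivers the first. In that case we call the benchmark *mean-certifiable*. The question reaches beyond these two constraints. With finitely many sensitive values, a signal that passes all posterior-mean comparisons inherits the benchmark's differential, inferential, Rényi and mutual-information guarantees. So if the benchmark is not mean-certifiable, meeting all of those guarantees does not make a signal as safe as the benchmark.

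Theorem 1 answers the question on every standard Borel space. Take two disjoint groups of benchmark realizations that induce the same belief when each is pooled. The benchmark is mean-certifiable if and only if every such pair splits into belief-preserving matches of at most two realizations against at most two. Otherwise, some signal with three realizations passes every comparison and still violates the bound.

Theorem 2 makes the condition explicit. The posteriors must form linearly independent blocks of three kinds, and with finitely many sensitive values this is also sufficient. For example, Gaussian or Laplace noise added to a variable with $k$ real values is mean-certifiable exactly when $k\le3$.

We then ask what posterior means guarantee for the remaining benchmarks. Theorem 3 gives the sharp order of the loss against reconstruction attacks. Theorem 4 shows that, for finite inferentially private benchmarks, the gap in large samples is bounded independently of the number of sensitive values.

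Comparing all posterior means is the same as comparing all two-action decision problems. The resulting order is known as the zonoid or linear-Blackwell order (Koshevoy, 1995; Bertschinger and Rauh, 2014; Chen, 2025). Blackwell (1953) proved that it agrees with his order when there are two states, and reported that it is weaker in general. It also agrees when the dominating experiment has linearly independent posteriors; see Torgersen (1991) and Dahl (1999) for background. To our knowledge, no necessary and sufficient condition was known, even for finite experiments.

The closest geometric result is due to Herrmann and Joswig (2010). They classify the polytopes whose regular triangulations are all generated by hyperplane splits: simplices, polygons, crosspolytopes, prisms over simplices, and their joins. For finitely many posteriors in convex position, our list is theirs. Our proof does not use their classification, and it covers interior points, continuous signals and infinite dimension. One step, Lemma 5, follows the split-decomposition idea of Bandelt and Dress (1992) and Hirai (2006).

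Section 2 sets up the model, and Section 3 characterizes the mean-certifiable benchmarks. Section 4 treats arbitrary benchmarks, and Section 5 discusses what remains open. The Appendix contains the proofs.

## 2 Model

The state is $\tilde\omega$. The sensitive variable $\tilde\theta$ is a function of the state, with values in a standard Borel space $\Theta$ and prior $p$. A *statistic* is a bounded Borel function $f:\Theta\to\mathbb R$, and $\nu(f)$ is its mean under the belief $\nu\in\Delta(\Theta)$. For a finite signed measure $\lambda$ on $\Delta(\Theta)$, write
$$\operatorname{bar}(\lambda):=\int\nu\,\lambda(d\nu).$$

A signal induces a distribution of posteriors about $\tilde\theta$ in
$$\Gamma:=\{\gamma\in\Delta(\Delta(\Theta)):\operatorname{bar}(\gamma)=p\}.$$
Every element of $\Gamma$ is induced by some signal, so we work with $\Gamma$ directly. We write $\gamma'\preceq\gamma$ if $\gamma$ is a mean-preserving spread of $\gamma'$. Equivalently, $\gamma'$ is a garbling of $\gamma$.

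### 2.1 Two Privacy Constraints

Fix a *benchmark* $\gamma\in\Gamma$. Write $\gamma'\preceq_m\gamma$ if, for every statistic $f$, the law of $\nu(f)$ under $\gamma'$ is a mean-preserving contraction of its law under $\gamma$. The two permissible sets are
$$\mathcal P_\gamma:=\{\gamma':\gamma'\preceq\gamma\}\ \subseteq\ \mathcal P^m_\gamma:=\{\gamma':\gamma'\preceq_m\gamma\}.$$

**Definition 1.** The benchmark $\gamma$ is *mean-certifiable* if $\mathcal P^m_\gamma=\mathcal P_\gamma$.

In that case the Blackwell frontier of $\mathcal P^m_\gamma$ is the single point $\gamma$. The following restatement of the order is standard.

**Lemma 1.** *The following are equivalent.*

1. *$\gamma'\preceq_m\gamma$.*
2. *$\int\nu(f)_+\,d\gamma'\le\int\nu(f)_+\,d\gamma$ for every statistic $f$.*
3. *For every Borel $\phi':\Delta(\Theta)\to[0,1]$ there is a Borel $\phi:\Delta(\Theta)\to[0,1]$ with $\operatorname{bar}(\phi\gamma)=\operatorname{bar}(\phi'\gamma')$.*

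Condition (3) says that each yes/no decision based on the signal can be reproduced from the benchmark.

**Remark 1.** Let $f,g\ge0$ be statistics and let $\psi$ be convex. Writing $\psi$ as an affine function plus a mixture of hinges, condition (2) shows that
$$\int\nu(g)\,\psi\big(\nu(f)/\nu(g)\big)\,d\gamma$$
is monotone in $\preceq_m$. For finite $\Theta$, this covers every $f$-divergence between the signal distributions under two mixtures of sensitive values. It therefore covers the guarantees named in the Introduction.

## 3 Characterization of Mean-Certifiable Benchmarks

**Definition 2.** A *tie* is a pair $(\lambda_+,\lambda_-)$ of mutually singular probability measures on $\Delta(\Theta)$ with $\operatorname{bar}(\lambda_+)=\operatorname{bar}(\lambda_-)$. It is a *tie of $\gamma$* if $\lambda_\pm\le C\gamma$ for some constant $C$.

A *circuit* is a tie whose support is a finite, minimally linearly dependent set of beliefs. It has *type* $(i,j)$ if its two sides have $i$ and $j$ points. It is *narrow* if $i,j\le2$, and *wide* otherwise.

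A narrow circuit is a point inside a segment, or two crossing segments. The simplest wide circuit is a point inside a triangle. A tie is a *mixture of circuits* if $\lambda_\pm=\int\xi_\pm\,Q(d\xi)$ for a probability measure $Q$ on circuits $\xi=(\xi_+,\xi_-)$.

**Theorem 1 (Characterization of Mean-Certifiable Benchmarks).** *Let $\Theta$ be standard Borel and let $\gamma\in\Gamma$. The following are equivalent.*

1. *$\gamma$ is mean-certifiable.*
2. *Every $\gamma'\in\mathcal P^m_\gamma$ with at most three support points belongs to $\mathcal P_\gamma$.*
3. *Every tie of $\gamma$ is a mixture of narrow circuits.*

The number two arises as follows. Consider an attacker with three actions. Given any two beliefs, some action is at least second best at both, but this can fail for three beliefs. When it fails, a signal can give up one side of a tie and use the other side twice, once for the best action and once for the runner-up. This can raise the attacker's payoff, yet no yes/no test detects the double use.

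The harder direction shows that this is the only obstruction, for any number of actions. It rests on the geometry of sets without wide circuits.

**Definition 3.** A set of beliefs is a *block* if it has one of the following forms. In (b) and (c), $z$ and $(e_j)_{j\in J}$ are linearly independent signed measures, and $J$ is arbitrary.

- (a) *Planar.* It lies in an affine plane, and none of its points is in the relative interior of a triangle formed by three others.
- (b) *Fan.* It lies in $\mathbb Rz\cup\bigcup_j\{se_j+tz:s>0,\ t\in\mathbb R\}$.
- (c) *Cross.* For each $j$ it has exactly two points $se_j+tz$ with $s\neq0$, one with each sign of $s$. Any other point lies in $\mathbb Rz$.

A fan lies on independent rays with a common apex, which may be outside the simplex or at infinity. A cross consists of the endpoints of independent segments through a common center, and possibly that center.

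**Theorem 2 (Structure of Mean-Certifiable Benchmarks).**

1. *A set of beliefs contains no wide circuit if and only if it is a union of blocks with linearly independent spans.*
2. *$\gamma$ is mean-certifiable if and only if it is concentrated on a Borel set of this kind and every tie of $\gamma$ is a mixture of circuits.*
3. *If $\Theta$ is finite, $\gamma$ is mean-certifiable if and only if $\operatorname{supp}\gamma$ contains no wide circuit. This holds if and only if some set of full measure contains none.*

**Example 1 (Finite Secrets).** Let $\tilde\theta$ take $k$ real values, each with positive probability.

- *Randomized response* has linearly independent posteriors, so it is mean-certifiable.
- *Revealing $\tilde\theta$ with a probability in $(0,1)$, and otherwise nothing,* gives one circuit, of type $(k,1)$. It is mean-certifiable exactly when $k\le2$.
- *Gaussian noise* gives likelihoods that form a Chebyshev system. Any $k+1$ posteriors form a circuit with alternating signs, so it is mean-certifiable exactly when $k\le3$.
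- *Laplace noise* gives posteriors along a path $v_1v_2\cdots v_k$ of edges of a simplex. For $k\le3$ this is a planar block. For $k\ge4$, interior points of the first three edges, together with $v_1$ and $v_4$, form a circuit of type $(2,3)$. Again the threshold is $k\le3$.

**Example 2 (Random Threshold).** Let $\tilde\theta$ be uniform on $[0,1]$. The benchmark announces an independent uniform $t$ and whether $\tilde\theta\le t$. Its posteriors form a cross with center $p$ and a continuum of segments.

Write the difference of the two sides of a tie as $h\gamma$. Then
$$\int_\theta^1h(t,\text{yes})\,dt+\int_0^\theta h(t,\text{no})\,dt=0\qquad\text{for all }\theta.$$
So $h$ depends only on $t$ and has mean zero. Matching each $t$ on one side with an independent $t'$ on the other gives narrow circuits. The benchmark is therefore mean-certifiable, although its space of ties has infinite dimension.

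**Example 3 (Additive Noise).** Let $p$ be equivalent to Lebesgue measure on $\mathbb R^d$, and add independent noise with density $g$. Finitely many translates of $g$ are linearly independent, so there are no circuits. The benchmark is thus mean-certifiable exactly when it has no ties. By Wiener's theorem, this means that the Fourier transform of $g$ has no real zero. Gaussian noise qualifies, and uniform noise on a cube does not.

## 4 Guarantees for Arbitrary Benchmarks

In this section $\Theta$ has $k\ge2$ elements and $p$ has full support.

### 4.1 Reconstruction Attacks

An attacker guesses $\tilde\theta$ and loses the distance to the truth under a metric $d$. Her Bayes risk is
$$R_d(\gamma):=\int\min_{a\in\Theta}\sum_\theta\nu(\theta)\,d(a,\theta)\,\gamma(d\nu).$$

**Theorem 3 (Sharp Protection Against Reconstruction).** *If $\gamma'\preceq_m\gamma$, then for every metric $d$,*
$$R_d(\gamma)\le24\,\frac{\log2k}{\log\log2k}\,R_d(\gamma').$$
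*Conversely, there is $c>0$ such that, for all large $k$, some prior, metric and pair $\gamma'\preceq_m\gamma$ satisfy*
$$R_d(\gamma)\ge c\,\frac{\log k}{\log\log k}\,R_d(\gamma')>0.$$

Embedding $d$ into $\ell_1$ (Bourgain, 1985) would give a factor $O(\log k)$. The improvement comes from statistics that compare a cluster with the points far from it and ignore the points in between. We use the exponential clustering of Miller, Peng and Xu (2013) and Miller et al. (2015). The same order arises for the 0-extension problem (Fakcharoenphol et al., 2003).

### 4.2 Repeated Release

Let $\gamma^{\otimes n}$ be the distribution of posteriors after $n$ draws that are independent given $\tilde\theta$. Put $l_\theta:=\nu(\theta)/p(\theta)$. The benchmark is *$\varepsilon$-inferentially private* if $l_\theta\le e^\varepsilon l_{\theta'}$ almost surely for all $\theta,\theta'$.

**Theorem 4 (Dimension-Free Simulation in Large Samples).** *Let $\gamma$ and $\gamma'$ have finite support. Suppose that $\gamma$ is $\varepsilon$-inferentially private for some $\varepsilon>0$, and that $\gamma'\preceq_m\gamma$. Then for all sufficiently large $n$,*
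$$(\gamma')^{\otimes n}\preceq\gamma^{\otimes\lceil(1+\varepsilon^2/8)n\rceil}.$$

The simulation is exact, and the overhead does not depend on $k$. The proof uses the large-sample criterion of Farooq et al. (2024), which extends Mu et al. (2021). We show that posterior means control all but one family of the divergences in that criterion, and control the last family up to the stated factor.

## 5 Discussion and Future Work

Posterior means certify a Blackwell bound exactly when all ties of the benchmark reduce to narrow circuits. For those benchmarks, the one-dimensional constraints define the same feasible signals as the single bound, and the two-stage construction of Xu and Zhao (2025) applies with one frontier point. For every other benchmark, a signal with three realizations separates the constraints.

Two questions remain. We do not describe the whole frontier of $\mathcal P^m_\gamma$ when $\gamma$ is not mean-certifiable. We also do not claim that the overhead in Theorem 4 is optimal, and we give no bound on the required sample size, which may depend on the two experiments.

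## A Appendix

### A.1 Proofs for Sections 2 and 3

After a Borel isomorphism, we may assume that $\Theta$ is compact metric. Then so is $Y:=\Delta(\Theta)$. Fix a countable dense set $\mathcal D=\{f_1,f_2,\dots\}\subset C(\Theta)$.

For payoffs $u_1,\dots,u_n\in C(\Theta)$, write $x_i(\nu):=\nu(u_i)$ and $M:=\max_ix_i$. By Strassen (1965), $\gamma'\preceq\gamma$ if and only if $\int M\,d\gamma'\le\int M\,d\gamma$ for all such finite families.

**Proof of Lemma 1.** The posterior means of a statistic have the same expectation under $\gamma$ and $\gamma'$, and statistics can be shifted by constants. So (1) and (2) are equivalent. The set $\{\operatorname{bar}(\phi\gamma):0\le\phi\le1\}$ is convex and weak\* compact, and the maximum of $w(f)$ over its elements $w$ is $\int\nu(f)_+\,d\gamma$. Hence (3) implies (2), and separation gives the converse. ∎

For $n=3$, let $m$ be the second largest of $x_1,x_2,x_3$. Say that $\gamma$ *satisfies* $(\star)$ if
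$$\int m\,d\lambda_+\le\int M\,d\lambda_-\tag{$\star$}$$
for all $u_1,u_2,u_3\in C(\Theta)$ and all measures $\lambda_\pm$, bounded by a multiple of $\gamma$, with $\operatorname{bar}(\lambda_+)=\operatorname{bar}(\lambda_-)$.

**Lemma 2.** *Each of conditions (2) and (3) in Theorem 1 implies $(\star)$.*

*Proof.* Assume (2). Scale so that $\rho:=\gamma-\lambda_+-\lambda_-\ge0$. Break ties between actions by index. Let $R_r$ be the set where action $r$ is best, and $T_r$ the set where it is among the best two. Put
$$\lambda_r:=1_{R_r}\rho+1_{T_r}\lambda_+\le\gamma .$$
Then $\sum_r\operatorname{bar}(\lambda_r)=\operatorname{bar}(\rho)+2\operatorname{bar}(\lambda_+)=p$. So the normalized measures $\operatorname{bar}(\lambda_r)$, with probabilities $\lambda_r(Y)$, define some $\gamma'\in\Gamma$.

Every $\operatorname{bar}(\phi'\gamma')$ is a convex combination of $0$, $p$, the $\operatorname{bar}(\lambda_r)$ and the $p-\operatorname{bar}(\lambda_r)$. Each of these has the form $\operatorname{bar}(\phi\gamma)$. Thus $\gamma'\preceq_m\gamma$, and so $\gamma'\preceq\gamma$ by (2). Therefore
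$$\int M\,d\gamma\ge\int M\,d\gamma'\ge\sum_r\int x_r\,d\lambda_r=\int M\,d\gamma+\int m\,d\lambda_+-\int M\,d\lambda_-.$$

Assume (3). Since $m\le M$, we may cancel the common part of $\lambda_\pm$ and normalize. It then suffices to treat a narrow circuit $\xi$. At each point of $\xi_+$, at least two of the three actions satisfy $x_r\ge m$. As there are at most two points, one action $r$ works for all of them. Hence
$$\int m\,d\xi_+\le\int x_r\,d\xi_+=\int x_r\,d\xi_-\le\int M\,d\xi_-.\qquad∎$$

**Lemma 3.** *Suppose that $\gamma$ satisfies $(\star)$. Then:*

*(a) every tie of $\gamma$ is a mixture of narrow circuits;*

*(b) some $\sigma$-compact set $A$ with $\gamma(A)=1$ contains no wide circuit.*

*Proof.* For a tie $\xi$, let $|\xi|:=\xi_++\xi_-$, and let $\sigma=\pm1$ indicate the side. Call $\xi$ *minimal* if every bounded $g$ with $\operatorname{bar}(g|\xi|)=0$ is almost everywhere a multiple of $\sigma$. A finitely supported tie is minimal exactly when it is a circuit.

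*Claim. If $\xi$ is minimal and $\xi_+$ is not carried by two points, then $\int m\,d\xi_+>\int M\,d\xi_-$ for some triple from $\mathcal D$.*

By the Hahn–Banach theorem, as in Douglas (1964), the functions $\nu\mapsto\nu(f)$ with $f\in\mathcal D$ are dense in
$$\Big\{x\in L^1(|\xi|):\int x\,d\xi_+=\int x\,d\xi_-\Big\}.$$
Choose disjoint sets $B_1,B_2,B_3\subseteq\{\sigma=1\}$ of positive measure. The functions
$$x_r:=-\frac{1_{B_r}}{\xi_+(B_r)}-1_{\{\sigma=-1\}}$$
lie in this hyperplane. They give $\int m\,d\xi_+=0$ and $\int M\,d\xi_-=-1$. Order statistics are Lipschitz, so the strict inequality survives approximation in $L^1$. This proves the claim.

(a) The set
$$H:=\{(\xi_+,\xi_-)\in\Delta(Y)^2:\operatorname{bar}(\xi_+)=\operatorname{bar}(\xi_-)\}$$
is compact, convex and metrizable. By Choquet's theorem, a tie $\lambda$ of $\gamma$ is the barycenter of a measure $Q$ on the extreme points of $H$. A Borel set separating $\lambda_+$ from $\lambda_-$ also separates $\xi_+$ from $\xi_-$ for $Q$-almost every $\xi$. So almost every $\xi$ is a tie.

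An extreme tie is minimal. Indeed, let $|g|\le1/2$ and $\operatorname{bar}(g|\xi|)=0$. The two pairs $(1\pm\sigma g)\xi$ are positive multiples of elements of $H$, and they average to $\xi$. Hence $\sigma g$ is constant.

Fix a triple from $\mathcal D$. The set of $\xi$ with $\int m\,d\xi_+>\int M\,d\xi_-$ is $Q$-null, since otherwise integrating over it would contradict $(\star)$. The same holds with the sides exchanged. There are countably many triples, so the claim shows that almost every $\xi$ is a narrow circuit.

(b) We use a consequence of Kellerer's (1984) duality (Beiglböck and Juillet, 2016, Theorem 3.1). For a Borel set $W\subseteq Y^N$, one of the following holds:

- some $\gamma$-null set contains a coordinate of every tuple in $W$;
- some measure with all marginals at most $\gamma$ gives $W$ positive mass.

Fix $i\ge3$, $j\ge1$ and a triple from $\mathcal D$. Let $W\subseteq Y^{i+j}$ consist of the tuples that form a circuit of type $(i,j)$ with $\int m\,d\xi_+>\int M\,d\xi_-$. Linear dependence is a closed condition, and the weights of a circuit depend continuously on its points. So $W$ is Borel.

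In the second alternative, integrating the circuits over $W$ contradicts $(\star)$. Thus the first holds. Remove the resulting countably many null sets. By the claim, no wide circuit remains. Inner regularity gives a $\sigma$-compact subset of full measure. ∎

Call two points of a set $A$ of beliefs *connected* if they are equal or lie in a common circuit of $A$. This is an equivalence relation (Oxley, 2011, Section 4.1, applied to finite subsets). Its classes, the *components*, have linearly independent spans.

**Lemma 4.** *If $A$ has no wide circuit, each component whose span has dimension at least four is a fan or a cross.*

*Proof.* Let $C$ be such a component. All circuits have at most four points. Choose a basis $B\subseteq C$ of its span. Each $e\in C\setminus B$ has a *support* in $B$ of size two or three. These supports form a connected hypergraph on $B$, since $C$ is connected.

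Suppose that the supports of $e\ne f$ share a point $b$. Choose $t$ so that $e-tf$ has no $b$-coordinate. Then $e$, $f$ and the support of $e-tf$ form a circuit, so this support has at most two points. Two facts follow.

(i) A support of size three meets every support in zero or at least two points.

(ii) If two different supports of size three meet, the two vectors are proportional on the two common points.

*Step 1. There are $z$ and two-dimensional spaces $L_j\ni z$, independent modulo $z$, that cover $C$.*

Suppose first that all supports have size two, so that they form a graph. A path $b_1b_2b_3b_4$ would give a five-point circuit, consisting of its three edge vectors, $b_1$ and $b_4$. A connected graph on at least four vertices with no such path is a star. Let $z$ be its center.

Otherwise, connectedness, (i) and (ii) give two vectors which, after rescaling, are $z+b_3$ and $z+b_4$, where $z=b_1+b_2$. Call a vector *good* if it is a combination of $z$ and one $b_i\notin\{b_1,b_2\}$, with both coefficients nonzero.

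Let the support of $g$ meet that of a good vector, written $z+b_i$ after rescaling. Take another good vector $z+b_j$ with $j\ne i$. By (i), the support of $g$ meets both supports in at least two points. If it omits, say, $b_2$, then (ii) gives $g=b_1+b_i+b_j$ up to scale. But then
$$(z+b_i)+(z+b_j)=g+b_1+2b_2$$
is a five-point circuit. So the support contains $b_1$ and $b_2$. By (ii), $g$ is good or lies in $\operatorname{span}(b_1,b_2)$.

By connectedness, this holds for every $g\in C\setminus B$. The spaces $\operatorname{span}(b_1,b_2)$ and $\operatorname{span}(z,b_i)$ complete the step.

*Step 2. Signs.* There are at least three spaces $L_j$. Each contains at least two points of $C\setminus\mathbb Rz$, because a single such point would lie in no circuit.

Two such points of $L_j$ satisfy $\nu-t\nu'=sz$ with $s,t\ne0$. Call the pair *aligned* if $t>0$ and *opposed* if $t<0$. Pairs from two different spaces form a circuit. Its type is $(2,2)$ if both pairs are aligned. It is also $(2,2)$ if both are opposed, since then both multiples of $z$ are positive measures. In the mixed case, one side has three points.

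So either all pairs are aligned, which gives a fan, or all are opposed. In the latter case each $L_j$ has exactly two such points, which gives a cross. ∎

In the configuration of Step 1, every circuit consists of three points in one $L_j$, or of two pairs outside $\mathbb Rz$ in two different spaces. We use this description below.

The next lemma replaces an $n$-action problem by a sum of two-action problems. Write $[n]:=\{1,\dots,n\}$.

**Lemma 5.** *Let $A$ have no wide circuit. For any payoffs $u_1,\dots,u_n$, there are linear functionals $y_S$ on $\operatorname{span}A$, for $\emptyset\ne S\subseteq[n]$, such that on $A$*
$$x_i\le\sum_{S\ni i}y_S\quad\text{for all }i,\qquad y_{[n]}+\sum_{S\ne[n]}(y_S)_+\le M.\tag{1}$$
*The functionals need not be measurable when the span has infinite dimension.*

*Proof. Step 1.* Let $A$ be finite. For $g:A\to\mathbb R$ and $v\in\operatorname{cone}A$, define
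$$\hat g(v):=\min\Big\{\sum_aw_ag(a):w\ge0,\ \sum_aw_aa=v\Big\}.$$
This function is convex and piecewise linear. We show, by induction on its number of linear pieces, that it is a linear function plus a sum of absolute values of linear functions.

If there are several pieces, two of them meet along a wall of codimension one. Write them as $\ell_0+\ell$ and $\ell_0-\ell$. Then $g\ge\ell_0+|\ell|$ on $A$. An optimal representation of a point in the wall therefore uses only points $a$ with $\ell(a)=0$ and $g(a)=\ell_0(a)$. Such points contain a basis $B$ of $\ker\ell$.

Let $a,a'\in A$ satisfy $\ell(a)>0>\ell(a')$, and write
$$|\ell(a')|\,a+\ell(a)\,a'=\sum_{b\in B}c_b\,b.$$
This relation defines a circuit. A negative $c_b$ would put three points on one side, so $c\ge0$.

Put $g':=g-|\ell|$. Then $g'\ge\ell_0$ on $A$, with equality on $B$. Replacing the left side of the relation by the right side thus never raises the $g'$-cost. Repeating this, we find that every $v$ has a $g'$-optimal representation lying in one closed half-space of $\ell$.

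Every representation satisfies $\sum_aw_a|\ell(a)|\ge|\ell(v)|$, and these satisfy it with equality. Hence
$$\hat g=\widehat{g'}+|\ell|.$$
Both summands are convex, so $\widehat{g'}$ is linear wherever $\hat g$ is. It equals $\ell_0$ on both chosen pieces. It therefore has fewer pieces, which completes the induction.

*Step 2.* Take $g=M$, with $A$ still finite. Then $\hat g\ge M$ on the cone, with equality on $A$. By Step 1 we may write $\hat g=\ell_0+\sum_j(\ell_j)_+$. The minimax theorem on $\operatorname{conv}A$ gives $t_{ij}\in[0,1]$ such that
$$x_i\le\ell_0+\sum_jt_{ij}\ell_j\quad\text{on }A.$$
Let $U$ be uniform on $[0,1]$ and let $S_j:=\{i:t_{ij}>U\}$. Set $y_S:=\sum_j\mathbb P(S_j=S)\,\ell_j$, and add $\ell_0$ to $y_{[n]}$. This gives (1).

*Step 3.* For $S\ne[n]$, use (1) once with some $i\in S$ and once with some $i\notin S$. This gives $|y_S|\le M-\min_ix_i$ on $A$. Hence all the $y_S$, including $y_{[n]}$, have a bound that does not depend on $A$.

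Now let $A$ be arbitrary, and regard the values $y_S(a)$ as unknowns in a fixed compact interval. Linearity and (1) are closed conditions, each involving finitely many unknowns. Step 2 solves any finite collection of them. Tychonoff's theorem gives a solution to all. ∎

**Proof of Theorem 1.** Clearly (1) implies (2). By Lemmas 2 and 3(a), (2) implies (3), and (3) implies $(\star)$. It remains to derive (1) from $(\star)$. Let $A$ be as in Lemma 3(b).

*Step 1. Measurable cells.* Assign to each component a *core* $c$. If the span of the component has dimension at most three, $c$ is that span. Otherwise $c:=\mathbb Rz$, with $z$ as in Lemma 4. Different components have different cores, because their spans are independent.

For $\nu\in A$, let $c(\nu)$ be the core of its component, and put $L(\nu):=c(\nu)+\mathbb R\nu$. A *cell* is a level set of $(c,L)$. We check that these maps are Borel.

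Encode a finite-dimensional space by its reduced echelon basis in the coordinates $(v(f_j))_j$. This code is a Borel function of any spanning tuple. Finitely many rank conditions on tuples from $A$ define a $\sigma$-compact set. So connectedness is a $\sigma$-compact relation, and the set of points whose component has a given finite dimension is Borel.

In dimension $r\le3$, the core is the span of any $r$ independent points connected to $\nu$. In higher dimension, take three pairs $P_1,P_2,P_3$ of points connected to $\nu$, of total rank four, such that any two pairs form a four-point circuit. Such pairs exist by Lemma 4. Each pair lies in a single $L_j$, since otherwise all six points would lie in two of these spaces and have rank three. Thus $c(\nu)=\operatorname{span}P_1\cap\operatorname{span}P_2$.

In every case the graph of $c$ is analytic. Hence $c$ is Borel (Kechris, 1995, Theorem 14.12), and so is $L$. Let $\gamma_c$ and $\gamma_{c,L}$ be the conditional distributions of $\gamma$ on components and on cells.

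*Step 2. Ties localize.* Let $h$ be bounded and Borel, with $\operatorname{bar}(h\gamma)=0$. We claim that, almost surely,
$$\operatorname{bar}(h\gamma_c)=0,\qquad\operatorname{bar}(h\gamma_{c,L})\in c.\tag{2}$$

By Lemma 3(a), $h\gamma$ is a multiple of a mixture of measures $\xi_+-\xi_-$, where almost every $\xi$ is a circuit in $A$. Each circuit lies in one component. So multiplying $h$ by any bounded Borel function of $c$ keeps the barycenter zero. This gives the first assertion.

Within a component, the spaces $L$ are independent modulo $c$. Therefore the restriction of $\xi_+-\xi_-$ to any cell has its barycenter in $c$.

Let $v_i$ be the echelon basis of $c$, with pivot coordinates $n_i$. The functions
$$f_{j,c}:=f_j-\sum_iv_i(f_j)\,f_{n_i}$$
depend measurably on $c$, and their common kernel in the space of signed measures is exactly $c$. For every Borel $g(c,L)$ with $g\,\|f_{j,c}\|_\infty$ bounded, the preceding paragraph gives
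$$\int g(c(\nu),L(\nu))\,\nu(f_{j,c(\nu)})\,h(\nu)\,\gamma(d\nu)=0.$$
Letting $g$ and $j$ vary gives the second assertion.

*Step 3. Comparison of values.* Let $\gamma'\preceq_m\gamma$, and fix payoffs $u_1,\dots,u_n$. Partition $Y$ into Borel sets $R_i$ on which action $i$ is optimal. By Lemma 1, there are Borel $\phi_S:Y\to[0,1]$ with
$$\operatorname{bar}(\phi_S\gamma)=\sum_{i\in S}\operatorname{bar}(1_{R_i}\gamma'),\qquad\phi_{[n]}=1.$$
Write $\phi_i:=\phi_{\{i\}}$ and $h_S:=\phi_S-\sum_{i\in S}\phi_i$. Then $\operatorname{bar}(h_S\gamma)=0$. With $y_S$ from Lemma 5, we have on $A$
$$\sum_i\phi_ix_i\le\sum_Sy_S(\phi_S-h_S)\le M-\sum_Sy_Sh_S.\tag{3}$$

Each cell lies in a finite-dimensional space $L$, on which $y_S$ is continuous. So we may integrate (3) over a cell:
$$\int\sum_i\phi_ix_i\,d\gamma_{c,L}\le\int M\,d\gamma_{c,L}-\sum_Sy_S\big(\operatorname{bar}(h_S\gamma_{c,L})\big).$$

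Fix $c$. By (2), the last term involves only the restriction of $y_S$ to the finite-dimensional space $c$. It is therefore bounded and measurable in $L$, and its average over $L$ is $\sum_Sy_S(\operatorname{bar}(h_S\gamma_c))=0$.

The remaining terms are measurable in $c$. Integrating them gives
$$\int M\,d\gamma'=\int\sum_i\phi_ix_i\,d\gamma\le\int M\,d\gamma.$$
Hence $\gamma'\preceq\gamma$. ∎

**Proof of Theorem 2.** (1) "Only if". A component of dimension at most three is a planar block, and Lemma 4 covers the others.

"If". Every circuit lies in one block. The only wide circuit in a plane is a point inside a triangle. In a fan or a cross, all circuits are narrow by Step 2 of Lemma 4.

(2) "Only if" follows from Lemmas 2 and 3. For "if", almost every circuit in the mixture lies in the given set and is therefore narrow. Theorem 1 applies.

(3) Suppose that a set $A$ of full measure has no wide circuit. In finite dimension the $y_S$ are continuous, so (3) can be integrated against $\gamma$ directly. This shows that $\gamma$ is mean-certifiable.

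Conversely, let $\gamma$ be mean-certifiable, and take $A$ from Lemma 3(b). Apply Lemma 5 with $n=3$ and put
$$\ell:=y_{123}+y_{12}+y_{13}+y_{23}.$$
By (1), $\ell\le M$ on $A$. At a point where $x_1=M$, the inequalities in (1) for $i=1$ are tight. This forces $y_{12},y_{13}\ge0\ge y_2,y_3$, and hence $\ell\ge\max(x_2,x_3)$. By symmetry, $m\le\ell\le M$ on $A$.

By continuity, the same holds on $\operatorname{supp}\gamma$, which lies in the closure of $A$. Every circuit there satisfies $\int m\,d\xi_+\le\int M\,d\xi_-$ for all triples, and likewise with the sides exchanged. By the claim in Lemma 3, none is wide. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 3.** Define
$$e(\gamma,f):=\int\min\{\nu(f_+),\nu(f_-)\}\,d\gamma.$$
Since $\nu(f)_+=\nu(f_+)-\min\{\nu(f_+),\nu(f_-)\}$, Lemma 1 says that $\gamma'\preceq_m\gamma$ if and only if $e(\gamma,f)\le e(\gamma',f)$ for all $f$.

*Upper bound.* Fix $D>0$ and $t\ge2$. Put $r:=D/t$ and $\beta:=2\log(2k)/D$. Draw independent exponential variables $E_c$ of rate $\beta$, for $c\in\Theta$. Assign each $\theta$ to the $c$ that maximizes $E_c-d(c,\theta)$.

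The event $G:=\{\max_cE_c\le D/2\}$ has probability at least $1/2$. On $G$, every cluster has diameter at most $D$.

If cluster $c$ meets the closed ball $B(a,r)$, then $E_c-d(c,a)$ is within $2r$ of the maximum over all centers. Given the other variables, this event is at most $e^{2\beta r}$ times as likely as $c$ attaining that maximum. Summing over $c$, the expected number of clusters meeting the ball, given $G$, is at most
$$2e^{2\beta r}=2(2k)^{4/t}.$$

For a cluster $S$, let $T_S:=\{\theta:d(\theta,S)>D\}$, and put
$$\Psi(\nu):=\mathbb E\Big[\sum_S\min\{\nu(S),\nu(T_S)\}\ \Big|\ G\Big].$$
The statistics $1_S-1_{T_S}$ give $\int\Psi\,d\gamma\le\int\Psi\,d\gamma'$. The minimum of two probabilities is at least their product, so
$$\Psi(\nu)\ge(\nu\otimes\nu)(d>2D).$$

Fix any guess $a$. Clusters that miss $B(a,r)$ have total mass at most $\nu(d(a,\cdot)>r)$. For the other clusters, $T_S\subseteq\{d(a,\cdot)>D/2\}$. Thus
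$$\Psi(\nu)\le2(2k)^{4/t}\,\nu\big(d(a,\cdot)>D/2\big)+\nu\big(d(a,\cdot)>D/t\big).$$

Choose $a$ optimally for each $\nu$, combine the three inequalities, and integrate over $D>0$. The mean distance under $\nu\otimes\nu$ is at least the Bayes risk at $\nu$. We obtain
$$R_d(\gamma)\le\big(8(2k)^{4/t}+2t\big)\,R_d(\gamma').$$
Let $x:=\log2k>1$ and $t:=8x/\log x$. The factor becomes $8\sqrt x+16x/\log x$, which is at most $24x/\log x$.

*Lower bound.* Let $p$ be uniform on $\mathbb Z_k$, with $k$ large. Put $\delta:=1/\log k$, $\eta:=\delta^2/4$ and $N:=\lceil2\eta^{-2}\log4k\rceil$.

By Hoeffding's inequality and a union bound, as in Alon and Roichman (1994), there are $z_1,\dots,z_N$ such that the uniform distribution on the multiset $\{\pm z_i\}$ has all nontrivial Fourier coefficients at most $\eta$ in modulus. Let $d$ be the distance in the resulting Cayley graph, truncated at $\log k$.

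The two experiments are as follows.

- The benchmark $\gamma$ reveals $\theta$ with probability $1/2$. Otherwise it reveals the unordered pair $\{\theta,\theta'\}$, where $\theta'$ is independent and uniform.
- The signal $\gamma'$ reports $\theta$ plus a uniform element of $\{\pm z_i\}$ with probability $1-\delta$. Otherwise it reports an independent uniform point. It does not say which case occurred.

Guessing the report gives $0<R_d(\gamma')\le2$. A ball of radius $r:=\log(k/2)/\log(2N+1)$ contains at most $k/2$ points. So $d(\theta,\theta')\ge r$ with probability at least $1/2$, and $R_d(\gamma)\ge r/8$. Since $N=O(\log^5k)$, the ratio of the risks has the required order.

It remains to show that $\gamma'\preceq_m\gamma$. Let $S_u:=\{f>u\}$ and $T_u:=\{f<-u\}$. Direct calculation and superadditivity of the minimum give
$$e(\gamma,f)=\frac12\int_0^\infty p(S_u)\,p(T_u)\,du,\qquad e(\gamma',f)\ge\int_0^\infty e(\gamma',1_{S_u}-1_{T_u})\,du.$$

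So take disjoint sets $S,T$ with $\sigma:=p(S)\le\tau:=p(T)$. Let $U$ and $V$ be their posterior probabilities under $\gamma'$. It suffices to show that $\mathbb E\min(U,V)\ge\sigma\tau/2$. We have
$$U\ge\delta\sigma,\qquad V\ge\delta\tau,\qquad\operatorname{Var}U\le\eta^2\sigma,\qquad\operatorname{Var}V\le\eta^2\tau.$$

- If $\tau\le2\delta$, then $\min(U,V)\ge\delta\sigma\ge\sigma\tau/2$.
- If $\tau>2\delta$ and $\sigma\le\delta^2$, then $V\ge2\delta^2$. Also $\mathbb E(U-2\delta^2)_+\le\operatorname{Var}U/(4\delta^2)\le\sigma/2$. Hence $\mathbb E\min(U,V)\ge\sigma/2$.
- If $\sigma>\delta^2$, then $\mathbb E\min(U,V)\ge\sigma-\mathbb E|U-\sigma|-\mathbb E|V-\tau|\ge\sigma-2\eta\ge\sigma/2$. ∎

**Proof of Theorem 4.** Applying Lemma 1 to $l_\theta-e^\varepsilon l_{\theta'}$ shows that $\gamma'$ is also $\varepsilon$-inferentially private. So all likelihoods are positive.

If $l_\theta=l_{\theta'}$ almost surely under $\gamma$, then Lemma 1 gives the same under $\gamma'$, and we may drop one of the two values. We may thus assume that the values have distinct signal distributions under $\gamma$, and that there are at least two.

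Let $H_\alpha(\gamma):=\int\prod_\theta l_\theta^{\alpha_\theta}\,d\gamma$. Consider the following quantities, all additive over independent draws.

(a) The Kullback–Leibler divergences $\int l_\theta\log(l_\theta/l_{\theta'})\,d\gamma$, for $\theta\ne\theta'$.

(b) $\log H_\alpha$, where $\sum_\theta\alpha_\theta=1$, one coordinate exceeds one, and the others are nonpositive.

(c) $\log\max_{\operatorname{supp}\gamma}\prod_\theta l_\theta^{\beta_\theta}$, where $\sum_\theta\beta_\theta=0$ and exactly one coordinate is positive.

(d) $-\log H_\alpha$, where $\alpha$ is a probability vector other than a point mass.

Theorem 19 of Farooq et al. (2024) concerns two finite experiments with positive likelihoods. It states that if all these quantities are strictly larger for the first, then its $n$-fold product dominates that of the second for all large $n$.

All the quantities are positive for $\gamma$. For (a), (b) and (d), this is strictness in the Jensen and arithmetic–geometric mean inequalities. Each quantity in (c) is at least a positive combination of those in (a).

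The quantities in (a) are monotone in $\preceq_m$ by Remark 1. For (b), write $\alpha_1=1+a$ and $\alpha_\theta=-a_\theta$ for $\theta\ne1$. Let $W$ be Dirichlet with the positive $a_\theta$ as parameters. The Dirichlet average identity (Carlson, 1977) gives
$$\prod_\theta l_\theta^{\alpha_\theta}=\mathbb E\Big[l_1\Big(\frac{\sum_\theta W_\theta l_\theta}{l_1}\Big)^{-a}\Big].$$
The function $x\mapsto x^{-a}$ is convex, so Remark 1 applies again. The quantities in (c) are limits of positive multiples of those in (b), and are therefore monotone too.

For (d), put
$$\bar l:=\sum_\theta\alpha_\theta l_\theta,\qquad w:=\sum_\theta\alpha_\theta\log(\bar l/l_\theta),\qquad J(\gamma):=\int\bar l\,w\,d\gamma.$$
Remark 1 gives $J(\gamma')\le J(\gamma)$. Moreover, $\bar l\gamma$ and $\bar l\gamma'$ are probability measures, and $H_\alpha$ is the mean of $e^{-w}$ under them. Jensen's inequality gives $-\log H_\alpha(\gamma')\le J(\gamma')$.

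The numbers $\log l_\theta$ lie in an interval of length $\varepsilon$. By Hoeffding's lemma, $0\le w\le s:=\varepsilon^2/8$. Consequently
$$-\log H_\alpha(\gamma)\ge\int\bar l\,(1-e^{-w})\,d\gamma\ge\frac{1-e^{-s}}{s}\,J(\gamma).$$

Thus every quantity for $\gamma'$ is at most $\rho:=s/(1-e^{-s})$ times the corresponding quantity for $\gamma$, and $1<\rho<1+s$. Choose positive integers $i,j$ with $\rho<i/j<1+s$. The cited theorem applies to $\gamma^{\otimes i}$ and $(\gamma')^{\otimes j}$. It gives $(\gamma')^{\otimes jq}\preceq\gamma^{\otimes iq}$ for all large $q$. Take $q=\lceil n/j\rceil$. Then $jq\ge n$, and $iq\le(1+s)n$ for all large $n$. ∎
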